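# Gaussian Process Sampling in Subquadratic Time without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Drawing a Gaussian process (GP) at $n$ points is a basic step in uncertainty quantification. Samplers based on sparse grids are fast in low dimension, but their guarantees deteriorate exponentially with the dimension $d$. Methods that avoid this dependence take at least quadratic time in the worst case. In this paper, we show that both obstacles can be removed together. For Gaussian and Matérn kernels, arbitrary points in $\mathbb R^d$ and arbitrary lengthscales, we sample the prior, sample the posterior and solve the regression equations in $\tilde O(d^2n^{1.686})$ operations, at any fixed accuracy and positive noise level. The algorithm telescopes the inducing points approximation over the coordinates. This gives a spectral approximation of the covariance matrix that can have full rank and is still applied in subquadratic time.

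## 1 Introduction

*Gaussian processes* (GPs) are a standard model for unknown functions. Their sample paths drive Thompson sampling, the simulation of uncertain dynamics and other Monte Carlo methods. A direct draw at $n$ points requires factorizing an $n\times n$ covariance matrix $K$, and even forming this matrix takes $n^2$ kernel evaluations.

Several cheaper samplers have been proposed. Wilson et al. (2020) combined random Fourier features with Matheron's rule, and Lin et al. (2023) used stochastic gradient descent. Chen and Tuo (2024), whose work is our starting point, exploited product kernels by placing inducing points on a sparse grid. For $n_{sg}$ inducing points and Matérn smoothness $\nu$, they gave a Wasserstein error bound of order $n_{sg}^{-\nu}(\log n_{sg})^{(\nu+2)(d-1)+d+1}$. Other structured methods also either need special designs (Chen et al., 2022; Griebel et al., 2025) or have cost bounds exponential in $d$ (Schäfer et al., 2021; Langrené et al., 2025).

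In high dimension, the usual target is a matrix $\tilde K$ with

$$(1-\varepsilon)(K+\lambda I)\preceq \tilde K+\lambda I\preceq(1+\varepsilon)(K+\lambda I),\tag{1}$$

where $\lambda$ plays the role of the noise variance. Random features (Avron et al., 2017), Nyström sampling (Musco and Musco, 2017) and tensor sketches (Ahle et al., 2020) achieve (1) with a dense low-rank factor. For $\varepsilon\le1/2$, the rank must be at least the number of eigenvalues of $K$ above $\lambda$. This number can be of order $n$, and the cost is then quadratic.

The fastest general preconditioned solvers also take at least $n^2$ operations (Dereziński et al., 2025; Dereziński and Sidford, 2025). Density estimation gives subquadratic algorithms for special tasks, such as finding the top eigenvector (Backurs et al., 2021), or under assumptions on the entries of $K$ (Bakshi et al., 2022; Indyk et al., 2025). At very high accuracy, quadratic time is necessary under the strong exponential time hypothesis (Backurs et al., 2017; Alman et al., 2020).

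We show that the product structure of the kernel is enough to go below quadratic time. Let $\omega>2$ be such that two $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations, and put $\gamma=(\omega-1)/2$. One can take $\omega=2.372$ and $\gamma=0.686$ (Vassilevska Williams et al., 2024). Our contributions are as follows.

- For any $n$ points in $\mathbb R^d$, we construct a factor $S$ such that $\tilde K=SS^\top$ satisfies (1). Building $S$, and applying $S$ or $S^\top$, takes
$$\tilde O\Big(d^2\,n\,\big(n/(\lambda\varepsilon^2)\big)^{\gamma}\Big)\tag{2}$$
operations (Theorem A.4). Nothing is assumed about the points, the lengthscales or the spectrum. To our knowledge, this is the first subquadratic worst-case bound with polynomial dependence on $d$, even for the Gaussian kernel.
- We sample the prior with root mean square Wasserstein error $\varepsilon$ in $\tilde O(d^2n^{1.686}\varepsilon^{-1.372})$ operations (Theorem A.5).
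- We give a multilevel preconditioner that brings regression and posterior sampling to the same exponent (Theorems A.6 and A.7).
- For product Matérn kernels of half-integer smoothness, a second sampler reaches total variation error $\varepsilon$ in $O(d^3n^{2+\zeta}/\varepsilon)$ operations, for any fixed $\zeta>0$, however ill-conditioned $K$ is (Theorem A.9). The earlier total variation guarantees of Stephenson et al. (2022) concern noisy observations.

The main new ingredient is the decomposition (6). It resembles Smolyak's telescoping and the nested index sets of tensor-train cross approximation (Oseledets and Tyrtyshnikov, 2010). Evaluating $m^2$ product features by one matrix multiplication is the baby-step giant-step idea of Brent and Kung (1978) and Nüsken and Ziegler (2004). Valiant (2015) used fast matrix multiplication to break a related quadratic barrier in correlation search.

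Section 2 collects background, Section 3 describes the algorithms, Section 4 discusses their limits, and Section 5 concludes. Formal statements and proofs are in Appendix A.

## 2 Background

### 2.1 GP review

**GPs.** We consider a centered GP with unit variance. Its values at $x_1,\dots,x_n\in\mathbb R^d$ have law $\mathcal N(0,K)$. If $SS^\top=K$ and $z$ is standard normal, then $Sz$ is a prior sample.

**GP regression.** Split the $n$ points into training points $X$ and $n_*$ test points. Given observations $y$ on $X$ with noise variance $\sigma^2>0$, the posterior at the test points is $\mathcal N(\mu,\Sigma)$, where

$$\mu=K_{*X}(K_{XX}+\sigma^2I)^{-1}y,\qquad \Sigma=K_{**}-K_{*X}(K_{XX}+\sigma^2I)^{-1}K_{X*}.\tag{3}$$

**Notation.** The 2-Wasserstein distance for the Euclidean norm $|\cdot|$ is $W_2$. Thus $W_2\le\varepsilon\sqrt n$ means a root mean square error of at most $\varepsilon$ per point. We write $A'\approx_\varepsilon A$ if $(1-\varepsilon)A\preceq A'\preceq(1+\varepsilon)A$. This relation is preserved by taking principal submatrices, and by adding the same positive semidefinite (PSD) matrix to both sides. The spectral norm is $\|\cdot\|$, the entrywise product is $\circ$, and $|v|_A^2=v^\top Av$.

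### 2.2 Assumptions

The kernel is a product $\prod_{j=1}^dk_j(x^{(j)}-x'^{(j)})$. Each factor is either Gaussian, $k(h)=e^{-h^2/(2\theta^2)}$, or Matérn, which we write in the integral form

$$k(h)=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}e^{-s}\exp\Big(-\frac{\nu h^2}{2\theta^2s}\Big)\,ds.\tag{4}$$

Each coordinate has its own lengthscale $\theta>0$ and smoothness $\nu$. The smoothness parameters lie in a fixed compact subset of $(0,\infty)$. Remark A.8 covers isotropic Matérn kernels.

Let $K_j$ be the $n\times n$ matrix of $k_j$, so that $K=K_1\circ\dots\circ K_d$. Put $K_{>j}=K_{j+1}\circ\dots\circ K_d$, where an empty product is the all-ones matrix.

We count exact real operations. Comparisons, rounding, elementary functions, evaluations of $k_j$, and uniform, normal and gamma draws have unit cost. With $\delta$ denoting a failure probability, $\tilde O$ hides a fixed power of $\log\big(nd/(\varepsilon\delta\min\{\lambda,1\})\big)$. Unless stated otherwise, constants depend only on $\omega$ and the range of smoothness.

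### 2.3 Inducing points approximation

Let $P$ be the Gram matrix of vectors $v_1,\dots,v_n$, and let $U$ be a list of $m$ indices. The inducing points, or Nyström, approximation of $P$ is $N=P_{\cdot U}P_{UU}^{+}P_{U\cdot}$ (Williams and Seeger, 2000). It is the Gram matrix of the projections of the $v_i$ onto $\operatorname{span}\{v_u:u\in U\}$. Hence $0\preceq N\preceq P$. Also, $N$ has the same $U$-columns as $P$, and it depends only on those columns.

Call $C$ a *whitening matrix* of $P_{UU}$ if $C^\top P_{UU}C$ is the identity of order $\operatorname{rank}P_{UU}$. Let $E_U$ select the rows in $U$, and put $F=P_{\cdot U}C$ and $T=FC^\top E_U$. Row $i$ of $T$ expresses the projection of $v_i$ in terms of the $v_u$. Therefore

$$N=FF^\top,\qquad P-N=(I-T)P(I-T)^\top.\tag{5}$$

### 2.4 Random Fourier features

Draw $b$ uniformly from $[0,2\pi]$, and draw each $w_l$ independently from the spectral law of $k_l$. By (4), this law is a normal scale mixture. The vector

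$$g(i)=\sqrt2\cos\Big(b+\sum_{l>j}w_lx_i^{(l)}\Big),\qquad i=1,\dots,n,$$

satisfies $\mathbb E\,gg^\top=K_{>j}$ and $\max_i|g(i)|\le\sqrt2$ (Rahimi and Recht, 2007). We call it a Fourier feature of $K_{>j}$.

## 3 Sampling with telescoped inducing points

### 3.1 Prior

**Decomposition.** Each univariate matrix is approximated entrywise to accuracy $\rho$ by $K_j'=\Phi_j\Phi_j^\top$. The rows of $\Phi_j$ are unit vectors with at most $p=O(\log^3(1/\rho))$ nonzero entries (Lemma A.1).

Draw one list $U$ of $m$ independent uniform indices. Let $N_j$ be the inducing points approximation of $P_j=K_1'\circ\dots\circ K_j'$, and let $N_0$ be the all-ones matrix. Define

$$B_j=N_{j-1}\circ K_j'-N_j,\qquad \bar K=N_d+\sum_{j=1}^dB_j\circ K_{>j}.\tag{6}$$

If $K'_j=K_j$ for all $j$, the sum telescopes and $\bar K=K$. The matrix $B_j$ is the covariance that the inducing points lose when coordinate $j$ is added. It has three useful properties.

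1. It is PSD.
2. With high probability, its norm is $\tilde O(n/m)$.
3. Drawing $m$ samples from $\mathcal N(0,B_j)$ costs about as much as multiplying an $n\times m$ matrix by an $m\times m$ matrix.

**Sampling algorithm.** We replace each $K_{>j}$ in (6) by an average over $m$ Fourier features. This can be a poor approximation of $K_{>j}$ itself. After multiplication by $B_j$, however, each feature contributes a matrix of norm $\tilde O(n/m^2)$. The sum therefore concentrates once $m$ is slightly larger than $\sqrt n$.

> **Algorithm 1: the factor $S$.**
>
> **Input:** the points, $\varepsilon,\delta\in(0,1/2]$ and $\lambda\in(0,n]$.
>
> 1. Set $L=\log(4nd/\delta)$, $m=\lceil17L\sqrt{n/\lambda}/\varepsilon\rceil$ and $\rho=\varepsilon^2\lambda/(4nd)$. If $m\ge n$, return an exact factor of $K$.
> 2. Draw $U$, and let $F_0$ be the all-ones column.
> 3. For $j=1,\dots,d$:
>    - (a) Compute $\Phi_j$. For each nonzero column $\phi$, with support size $n_\phi$, form $\Lambda_\phi=\operatorname{diag}(\phi)F_{j-1}$. Store only the rows in the support.
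>    - (b) If $n_\phi<m$, replace $\Lambda_\phi$ by a factor of $\Lambda_\phi\Lambda_\phi^\top$ with at most $n_\phi$ columns. Let $\Lambda_j$ be the horizontal concatenation of all the $\Lambda_\phi$.
>    - (c) Compute the $U$-columns of $P_j$, and the matrices $C_j,F_j$ of Section 2.3. Keep $T_j=F_jC_j^\top E_U$ in factored form.
>    - (d) Draw independent Fourier features $g_{j1},\dots,g_{jm}$ of $K_{>j}$.
> 4. Return, in factored form,
> $$S=\Big[F_d,\ \big(m^{-1/2}\operatorname{diag}(g_{js})(I-T_j)\Lambda_j\big)_{j\le d,\ s\le m}\Big].$$

A prior sample is $Sz$ with $z$ standard normal. Split $z$ into a vector $z_0$ and matrices $Z_1,\dots,Z_d$, each with $m$ columns. Then

$$Sz=F_dz_0+\frac1{\sqrt m}\sum_{j=1}^d\Big([g_{j1},\dots,g_{jm}]\circ\big((I-T_j)\Lambda_jZ_j\big)\Big)\mathbf 1.\tag{7}$$

**Complexity.** For each $j$, all $m$ columns in (7) pass through the same matrices, so fast multiplication applies. The cost is $O(dpnm^{\omega-1})$. At fixed $\varepsilon$ and $\lambda$, the exponent of $n$ is $(\omega+1)/2$. Strassen's algorithm already gives $1.904$, and $\omega=2.372$ gives $1.686$. With the latter value, (2) remains subquadratic in $n$ for $\lambda\varepsilon^2\ge n^{-0.45}$.

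### 3.2 Posterior

**Matheron's rule.** Run Algorithm 1 on the training and test points together, with $\lambda=\min\{\sigma^2,\varepsilon^2\}$. Draw $f=Sz$ and an independent standard normal vector $e$. Then

$$f_*+\tilde K_{*X}(\tilde K_{XX}+\sigma^2I)^{-1}(y-f_X-\sigma e)\tag{8}$$

is an exact posterior sample for the prior covariance $\tilde K=SS^\top$. Theorem A.7 compares its law with the true posterior.

**Preconditioner choice.** The linear system in (8) can have condition number of order $n/\sigma^2$. The resulting $\sqrt n$ iterations would cancel our gain. We therefore precondition it with a second output of Algorithm 1, built for a noise level $q$ times larger. That matrix is preconditioned in the same way, and so on, until the noise level reaches $n$.

Each level is handled by Chebyshev iteration, as in the multilevel method of Axelsson and Vassilevski (1989). Dereziński and Sidford (2025) use recursive preconditioning for dense regularized systems.

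**Complexity.** Each level calls the next one $O(\sqrt q)$ times. By (2), a multiplication at the next level is $q^\gamma$ times cheaper. Since $\gamma>1/2$, the costs decrease geometrically for a large constant $q$. A solve thus costs as much as a logarithmic number of multiplications at the first level (Theorem A.6).

## 4 Limits

**Accuracy.** The factor $\varepsilon^{-2\gamma}$ in (2) cannot be replaced by a power of $\log(1/\varepsilon)$ unless the strong exponential time hypothesis fails. The argument is that of Backurs et al. (2017). Take two sets $A,B\subset\{0,1\}^d$ with $n$ points in total and $d=\lceil\log^2n\rceil$. Use the Gaussian kernel $n^{-3|x-x'|^2}$. If the closest pair between the sets has Hamming distance $t$, then $\mathbf 1_A^\top K\mathbf 1_B\in[n^{-3t},n^{2-3t}]$. A matrix satisfying (1) with $\lambda=1$ and $\varepsilon=n^{-3d-3}$ therefore determines $t$. Under the hypothesis, finding $t$ takes $n^{2-o(1)}$ time (Alman and Williams, 2015).

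**Exponent.** Any construction satisfying (1) at constant accuracy solves the light bulb problem with essentially the same exponent (Proposition A.10). For small correlations, the best exponent we know for that problem is $2\omega/3\approx1.58$ (Karppa et al., 2018). All algorithms we know whose exponent stays away from $2$ use fast matrix multiplication. This is evidence, though not a proof, that our exponent is not far from the best possible.

## 5 Conclusion

We have shown that GP sampling and regression with Gaussian and Matérn kernels can be done in subquadratic time, with polynomial dependence on the dimension and no assumption on the data. The results are operation counts in exact arithmetic, and we report no experiments. The points must be known in advance, and low-rank methods remain preferable when the spectrum decays quickly. Two questions remain open: whether the exponent can be lowered to $2\omega/3$, and whether small total variation error is attainable in subquadratic time.

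## Appendix A: Theorems

### A.1 Auxiliary results

**Lemma A.1.** *Let $k$ be a factor as in Section 2.2, and let $0<\rho\le1/4$. There is a map $\varphi:\mathbb R\to\ell^2$ with $|\varphi(x)|=1$ and*
$$|\langle\varphi(x),\varphi(x')\rangle-k(x-x')|\le\rho\quad\text{for all }x,x'.$$
*Each $\varphi(x)$ has at most $p=O(\log^3(1/\rho))$ nonzero entries, computable in $O(p)$ operations.*

*Proof.* Put $\ell=\log(1/\rho)$. It suffices to obtain error $O(\rho)$. We can then normalize $\varphi(x)$ and decrease $\rho$ by a constant factor.

First let $k$ be Gaussian, and rescale so that $\theta=1$. With $t=\ell^{-1/2}$, set $\varphi_a(x)=(2/\pi)^{1/4}t^{1/2}e^{-(x-at)^2}$ for $a\in\mathbb Z$. Poisson summation gives

$$\sum_a\varphi_a(x)\varphi_a(x')=e^{-(x-x')^2/2}\sqrt{\tfrac2\pi}\;t\sum_ae^{-2(at-(x+x')/2)^2}=k(x-x')\big(1+O(e^{-\pi^2\ell/2})\big).$$

The entries with $|x-at|>\sqrt\ell$ form a vector of norm $O(\rho)$. Deleting them leaves $O(\ell)$ entries.

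For a Matérn factor, substitute $s=e^u$ in (4). The new integrand is analytic in the strip $|\operatorname{Im}u|<\pi/3$. There it is bounded by $\exp(\nu\operatorname{Re}u-e^{\operatorname{Re}u}/2)$, uniformly in $h$ and $\theta$. The trapezoidal rule with step $t'\le 1$ therefore has error $O(e^{-2\pi^2/(3t')})$ (Trefethen and Weideman, 2014, Theorem 5.1). Take $t'=1/\ell$ and keep the nodes with $|u|\le c\ell$, for a large constant $c$. This gives, uniformly in $h$,

$$k(h)=\sum_{a=1}^{O(\ell^2)}c_a\,e^{-h^2/(2\theta_a^2)}+O(\rho),\qquad c_a>0.\tag{9}$$

Setting $h=0$ shows that we may normalize $\sum_ac_a=1$. Now concatenate the Gaussian feature maps with weights $\sqrt{c_a}$. ∎

**Lemma A.2.** *(a) A matrix product whose three dimensions are at most $a$, $m$ and $\min\{a,m\}$, in any order, costs $O(am^{\omega-1})$.*

*(b) A whitening matrix $C$ of a PSD matrix $P$ of order $k$ can be found in $O(k^\omega)$ operations, and $(PC)(PC)^\top=P$.*

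*Proof.* (a) Cut the matrices into square blocks of side $b=\min\{a,m\}$. The cost is $O(amb^{\omega-2})$.

(b) Use block Gram–Schmidt. Split $P$ into halves. Recursively find a whitening matrix $C_1$ of $P_{11}$, and then a whitening matrix $C_2$ of $P_{22}-P_{21}C_1C_1^\top P_{12}$. Take

$$C=\begin{pmatrix}C_1&-C_1C_1^\top P_{12}C_2\\0&C_2\end{pmatrix}.$$

The cost obeys $t(k)\le2t(\lceil k/2\rceil)+O(k^\omega)$. If $P$ is the Gram matrix of $v_1,\dots,v_k$, the rows of $PC$ are their coordinates in an orthonormal basis of their span. This proves the last claim. ∎

We use the matrix Bernstein inequality in the following form (Tropp, 2012, Theorem 1.4). Let $X_s$ be independent, centered, symmetric $n\times n$ matrices with $X_s\preceq bI$, and put $v=\|\sum_s\mathbb EX_s^2\|$. Then

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_sX_s\big)\ge t\Big)\le n\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).\tag{10}$$

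The next lemma is standard; compare Avron et al. (2017) and Bach (2013).

**Lemma A.3.** *(a) Let $Y$ be a sum of independent PSD $n\times n$ matrices of norm at most $b$. For $\lambda>0$ and $0<\varepsilon\le1$, the relation $Y+\lambda I\approx_\varepsilon\mathbb EY+\lambda I$ fails with probability at most $2n\exp(-\varepsilon^2\lambda/(3b))$.*

*(b) Let $P$ be PSD with unit diagonal, and let $N$ be its inducing points approximation on $m$ independent uniform indices. Then $\|P-N\|\le12nL/m$ with probability at least $1-2ne^{-L}$.*

*Proof.* (a) Multiply the summands on both sides by $(\mathbb EY+\lambda I)^{-1/2}$. The resulting matrices $Y_s$ satisfy $0\preceq Y_s\preceq(b/\lambda)I$ and $\sum_s\mathbb EY_s\preceq I$. Hence $\sum_s\mathbb EY_s^2\preceq(b/\lambda)I$. Apply (10) to $\pm(Y_s-\mathbb EY_s)$.

(b) Write $P$ as the Gram matrix of unit vectors $v_i\in\mathbb R^n$. Put $H=\sum_iv_iv_i^\top$, $Y=(n/m)\sum_{u\in U}v_uv_u^\top$ and $\beta=12nL/m$. By (a), with the stated probability,
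$$Y+\beta I\succeq\tfrac12(H+\beta I).$$
Let $\Pi$ project onto the orthogonal complement of the $v_u$. Since $\Pi Y\Pi=0$, we get $\|\Pi H\Pi\|\le\beta$. Finally, $P-N$ is the Gram matrix of the $\Pi v_i$, so its norm equals $\|\Pi H\Pi\|$. ∎

### A.2 Prior sampling

Throughout, put $\mathcal C(\varepsilon,\lambda)=n\big(n/(\lambda\varepsilon^2)\big)^\gamma$.

**Theorem A.4.** *For any points in $\mathbb R^d$ and any kernel as in Section 2.2, Algorithm 1 takes $\tilde O(d^2\mathcal C(\varepsilon,\lambda))$ operations. Each product of $S$ or $S^\top$ with a vector takes $\tilde O(d\,\mathcal C(\varepsilon,\lambda))$ operations. With probability at least $1-\delta$,*
$$SS^\top+\lambda I\approx_\varepsilon K+\lambda I.$$

*Proof.* Note that $nm^{\omega-1}=\tilde O(\mathcal C(\varepsilon,\lambda))$. If $m\ge n$, forming and factorizing $K$ costs $O(dn^2+n^\omega)$, which is within the bound. Assume $m<n$.

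*Step 1: the increments.* Let $G_j=N_{j-1}\circ K_j'$. Summing over the columns $\phi$ of $\Phi_j$ gives

$$\Lambda_j\Lambda_j^\top=\sum_\phi\operatorname{diag}(\phi)N_{j-1}\operatorname{diag}(\phi)=G_j.$$

Put $P_0=N_0$. The matrices $N_{j-1}$ and $P_{j-1}$ have the same $U$-columns, and hence so do $G_j$ and $P_j$. Thus $N_j$ is also the inducing points approximation of $G_j$, with the same $T_j$. By (5),

$$B_j=G_j-N_j=(I-T_j)\Lambda_j\Lambda_j^\top(I-T_j)^\top\succeq0.\tag{11}$$

The Schur product theorem gives $P_j-G_j=(P_{j-1}-N_{j-1})\circ K_j'\succeq0$. Therefore $B_j\preceq P_j-N_j$. By Lemma A.3(b) and a union bound, with probability at least $1-\delta/2$,

$$\|B_j\|\le12nL/m\qquad\text{for all }j.\tag{12}$$

*Step 2: the mean.* Telescoping gives

$$K=N_d+\sum_{j=1}^d(N_{j-1}\circ K_j-N_j)\circ K_{>j}.$$

Subtracting this from (6), we find $\bar K-K=\sum_jN_{j-1}\circ(K_j'-K_j)\circ K_{>j}$. The entries of $N_{j-1}$ and $K_{>j}$ have modulus at most one. So $\bar K$ has unit diagonal, and

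$$\|\bar K-K\|\le nd\rho=\varepsilon^2\lambda/4.\tag{13}$$

*Step 3: concentration.* By (11),

$$SS^\top=N_d+\sum_{j,s}Y_{js},\qquad Y_{js}=\frac1m\operatorname{diag}(g_{js})B_j\operatorname{diag}(g_{js}).$$

Given $U$, the $Y_{js}$ are independent and PSD, with means $B_j\circ K_{>j}/m$. Hence $\mathbb E[SS^\top\mid U]=\bar K$. On the event (12),

$$\|Y_{js}\|\le\frac{24nL}{m^2}\le b:=\frac{\varepsilon^2\lambda}{12L}.\tag{14}$$

Lemma A.3(a) now gives $SS^\top+\lambda I\approx_{\varepsilon/2}\bar K+\lambda I$, except with conditional probability $2ne^{-L}\le\delta/2$. By (13), $\bar K+\lambda I\approx_{\varepsilon/4}K+\lambda I$. Together these imply the claimed relation.

*Step 4: cost.* Fix $j$, and note that $\sum_\phi n_\phi\le np$. Step (a) costs $\tilde O(nm)$, including the sorting of the entries of $\Phi_j$ by column. In step (b), Lemma A.2 forms and factorizes each small Gram matrix in $O(n_\phi m^{\omega-1})$ operations. In step (c), the $U$-columns of $P_j$ follow from those of $P_{j-1}$ in $O(nmp)$ operations, and $C_j,F_j$ cost $O(nm^{\omega-1})$. Step (d) costs $O(dnm)$. Summing over $j$ gives the construction bound.

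Each stored block $\Lambda_\phi$ has $n_\phi$ rows and at most $\min\{n_\phi,m\}$ columns. By Lemma A.2(a), applying $\Lambda_j$ or $\Lambda_j^\top$ to $m$ vectors costs $O(npm^{\omega-1})$. Applying $T_j$ or $T_j^\top$ to $m$ vectors costs $O(nm^{\omega-1})$. This bounds the cost of (7). It also bounds the cost of $S^\top v$, whose blocks are $F_d^\top v$ and
$$m^{-1/2}\Lambda_j^\top(I-T_j)^\top[g_{j1}\circ v,\dots,g_{jm}\circ v].\qquad∎$$

**Theorem A.5.** *Run Algorithm 1 with $\lambda=1$ and $\delta=\varepsilon^2/6$. Then*
$$\mathbb E\,W_2\big(\mathcal N(0,SS^\top),\mathcal N(0,K)\big)^2\le\varepsilon^2n.$$
*In particular, the law of $Sz$ is within $\varepsilon\sqrt n$ of $\mathcal N(0,K)$, and $Sz$ is computed in $\tilde O(d^2n^{1+\gamma}\varepsilon^{-2\gamma})$ operations.*

*Proof.* Coupling through a common normal vector gives $W_2(\mathcal N(0,A'),\mathcal N(0,A))\le\|D\|_F$, where $D=A'^{1/2}-A^{1/2}$.

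Suppose $A\succ0$, and put $\Delta=A'-A=A'^{1/2}D+DA^{1/2}$. If $A'u=a'u$ and $Av=av$, then $u^\top\Delta v=(\sqrt{a'}+\sqrt a)\,u^\top Dv$. Summing over two orthonormal eigenbases gives

$$\|D\|_F^2\le\operatorname{tr}(\Delta^2A^{-1}).$$

Fix $U$ satisfying (12), and take $A'=SS^\top+tI$ and $A=\bar K+tI$ with $t>0$. By independence and (14),

$$\mathbb E\Delta^2\preceq\sum_{j,s}\mathbb EY_{js}^2\preceq b\bar K.$$

Thus $\mathbb E\|D\|_F^2\le bn\le\varepsilon^2n/12$. Fatou's lemma extends this bound to $t=0$.

The remaining lists $U$ have probability at most $\delta/2$. For them, the squared distance between $\mathcal N(0,SS^\top)$ and $\mathcal N(0,\bar K)$ is at most $\operatorname{tr}SS^\top+\operatorname{tr}\bar K$, whose conditional mean is $2n$. Altogether,

$$\mathbb E\,W_2\big(\mathcal N(0,SS^\top),\mathcal N(0,\bar K)\big)^2\le\varepsilon^2n/12+\delta n=\varepsilon^2n/4.$$

By (13), $\|\bar K^{1/2}-K^{1/2}\|_F\le\sqrt n\,\|\bar K-K\|^{1/2}\le\varepsilon\sqrt n/2$. The triangle inequality proves the first claim. The second follows by mixing the couplings over $S$. ∎

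### A.3 Regression and posterior sampling

**Theorem A.6.** *Let $0<\lambda\le n$, and let $A_0\approx_{1/2}K+\lambda I$ be a symmetric matrix that can be applied in $c_0$ operations. After $\tilde O(d^2\mathcal C(\frac12,\lambda))$ operations of preprocessing, the following holds with probability at least $1-\delta$. For every vector $r$ and every $\tau\in(0,\frac12]$, we can compute $\hat\alpha$ with*
$$|\hat\alpha-A_0^{-1}r|_{A_0}\le\tau|A_0^{-1}r|_{A_0}$$
*in $\tilde O\big((c_0+d\,\mathcal C(\frac12,\lambda))\log(1/\tau)\big)$ operations.*

*Consequently, $(K+\lambda I)\alpha=r$ can be solved to relative error $3\varepsilon$ in the norm $|\cdot|_{K+\lambda I}$ within the cost (2), with probability at least $1-2\delta$.*

*Proof.* Since $\gamma>1/2$, we can fix $q\ge2$ with $6\sqrt q\le q^\gamma/2$. Put $\lambda_i=q^i\lambda$, and let $h\ge1$ be the first index with $\lambda_h\ge n$. For $0<i<h$, let $A_i=S_iS_i^\top+\lambda_iI$, where $S_i$ comes from Algorithm 1 with accuracy $1/2$, level $\lambda_i$ and failure probability $\delta/h$. Put $A_h=\lambda_hI$.

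Since $\|K\|\le n$, with probability at least $1-\delta$ we have $A_i\approx_{1/2}K+\lambda_iI$ for all $0\le i\le h$. It follows that

$$\frac1{3q}A_{i+1}\preceq A_i\preceq3A_{i+1}.$$

We construct symmetric operators $R_i\approx_{1/2}A_i^{-1}$, starting from $R_h=A_h^{-1}$. Given $R_{i+1}$, the spectrum of $R_{i+1}A_i$ lies in $[1/(6q),9/2]$. Let $k=\lceil\sqrt{27q}\rceil\le6\sqrt q$. The Chebyshev polynomial of degree $k$ yields a polynomial $\pi$ of degree $k-1$ such that, on this interval,
$$|1-x\pi(x)|\le2e^{-2k/\sqrt{27q}}<\tfrac12.$$
Then $R_i=\pi(R_{i+1}A_i)R_{i+1}$ is symmetric, and $R_i\approx_{1/2}A_i^{-1}$.

By Theorem A.4, there is $a=\tilde O(d\,\mathcal C(\frac12,\lambda))$ such that applying $A_i$, together with $O(n)$ vector operations, costs at most $aq^{-i\gamma}$ for $1\le i\le h$. For $i=h$ this uses $\lambda_h\le qn$. The cost $t_i$ of applying $R_i$ therefore satisfies

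$$t_h\le aq^{-h\gamma},\qquad t_i\le6\sqrt q\,(aq^{-i\gamma}+t_{i+1})\quad(1\le i<h).$$

By the choice of $q$, downward induction gives $t_i\le12\sqrt q\,aq^{-i\gamma}$ for $i\ge 1$. Hence $t_0=O(c_0+a)$. Starting from zero, each step $\alpha\leftarrow\alpha+R_0(r-A_0\alpha)$ at least halves the error in the $A_0$-norm.

For the last claim, put $A=K+\lambda I$, take $A_0=SS^\top+\lambda I\approx_\varepsilon A$, and let $\tau=\varepsilon/2$. Then $|A_0^{-1}r-A^{-1}r|_A\le2\varepsilon|A^{-1}r|_A$ and $|\hat\alpha-A_0^{-1}r|_A\le2\tau|A^{-1}r|_A$. ∎

**Theorem A.7.** *Let $0<\sigma^2\le|X|$, $\varepsilon\in(0,\frac12]$ and $\lambda=\min\{\sigma^2,\varepsilon^2\}$. Define $\tilde\mu,\tilde\Sigma$ by (3) with $\tilde K=SS^\top$ in place of $K$. Let $Q_y$ be the law of (8) when the system is solved by Theorem A.6 with $\tau=\varepsilon/(30n)$. The total cost of a draw is $\tilde O(d^2\mathcal C(\varepsilon,\lambda))$. With probability at least $1-2\delta$ over the preprocessing, the following hold.*

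*(a) We have $\tilde\Sigma+\lambda I\approx_\varepsilon\Sigma+\lambda I$, and for every $y$,*
$$|\tilde\mu-\mu|_{(\Sigma+\lambda I)^{-1}}\le2\varepsilon\,|y|_{(K_{XX}+\sigma^2I)^{-1}}.$$

*(b) If $y\sim\mathcal N(0,K_{XX}+\sigma^2I)$, then*
$$\mathbb E_y\,W_2\big(Q_y,\mathcal N(\mu,\Sigma)\big)^2\le16\varepsilon^2n_*.$$

*Proof.* Let $A$ and $\tilde A$ be obtained by adding $\operatorname{diag}(\sigma^2I,\lambda I)$ to $K$ and $\tilde K$. Since $\lambda\le\sigma^2$, the event of Theorem A.4 gives $\tilde A\approx_\varepsilon A$. In particular, Theorem A.6 applies to $\tilde A_{XX}$ at level $\sigma^2$. This gives the cost and the probability.

(a) Put $\Sigma_\lambda=\Sigma+\lambda I$. Then $A=JJ^\top$ and $\tilde A=J(I+\Delta)J^\top$, where

$$J=\begin{pmatrix}A_{XX}^{1/2}&0\\K_{*X}A_{XX}^{-1/2}&\Sigma_\lambda^{1/2}\end{pmatrix},\qquad\|\Delta\|\le\varepsilon.$$

Let $w\sim\mathcal N(0,I+\Delta)$. Given that the first block of $Jw$ equals $y$, its second block has law $\mathcal N(\tilde\mu,\tilde\Sigma+\lambda I)$. This conditioning fixes $w_1=A_{XX}^{-1/2}y$. Hence

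$$\tilde\mu-\mu=\Sigma_\lambda^{1/2}\Delta_{21}(I+\Delta_{11})^{-1}w_1,\qquad\tilde\Sigma+\lambda I=\Sigma_\lambda^{1/2}H\Sigma_\lambda^{1/2},$$

where $H$ is the Schur complement of the first block in $I+\Delta$. The eigenvalues of $H$ lie in $[1-\varepsilon,1+\varepsilon]$, and $\|\Delta_{21}(I+\Delta_{11})^{-1}\|\le2\varepsilon$. This proves (a).

(b) Now $w_1$ is standard normal, and $\operatorname{tr}\Sigma_\lambda\le\frac54n_*$. Thus $\mathbb E|\tilde\mu-\mu|^2\le5\varepsilon^2n_*$.

Adding $\lambda I$ to a covariance moves the law by at most $\sqrt{\lambda n_*}$. Couple $\Sigma_\lambda^{1/2}z$ with $\Sigma_\lambda^{1/2}H^{1/2}z$. Since $\|H^{1/2}-I\|\le\varepsilon$,

$$W_2\big(\mathcal N(0,\tilde\Sigma),\mathcal N(0,\Sigma)\big)\le2\sqrt{\lambda n_*}+\varepsilon\sqrt{\operatorname{tr}\Sigma_\lambda}\le\sqrt{10}\,\varepsilon\sqrt{n_*}.$$

With an exact solve, the mean squared distance is therefore at most $15\varepsilon^2n_*$.

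Let $r=y-f_X-\sigma e$. The inexact solve changes (8) by at most $\|S\|\,\tau\,|r|_{\tilde A_{XX}^{-1}}$. Here $\|S\|^2\le3n$ and $\mathbb E|r|^2_{\tilde A_{XX}^{-1}}\le3n$. The root mean square change is thus at most $\varepsilon/10$, and $\sqrt{15}+1/10<4$. ∎

**Remark A.8.** Theorems A.4–A.7 extend to isotropic Matérn kernels. By (9) with $h=|x-x'|$, such a kernel is within $O(\rho)$ of a convex combination of $O(\log^2(1/\rho))$ Gaussian kernels, and each of these is a product kernel. Take $\rho$ to be a small multiple of $\varepsilon^2\lambda/n$. Build independent factors $S_a$ with accuracy $\varepsilon/2$, dividing the failure probability among them, and let $S=[\sqrt{c_a}S_a]_a$. The spectral bounds and the squared Wasserstein bounds both add with weights $c_a$. The proofs of Theorems A.6 and A.7 use only the conclusion of Theorem A.4.

### A.4 Sampling in total variation

The features below are tensor-train random projections (Rakhshan and Rabusseau, 2020; see also Ahle et al., 2020). The comparison with the normal law uses Lindeberg's replacement method.

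**Theorem A.9.** *Suppose that the points are distinct and that every $k_j$ is Matérn with half-integer smoothness. Fix $\zeta>0$. For $\varepsilon\in(0,\frac12]$, a vector within total variation distance $\varepsilon$ of $\mathcal N(0,K)$ can be drawn in $O_\zeta(d^3n^{2+\zeta}/\varepsilon)$ operations.*

*Proof.* Let $M_j(\cdot)$ be independent $d\times d$ matrices whose entries are independent univariate GPs with kernel $k_j$. After sorting, each entry can be sampled exactly in $O(n)$ operations from its state-space form (Hartikainen and Särkkä, 2010). Define the row vectors

$$w_j(x)=d^{-j/2}e_1^\top M_1(x^{(1)})\cdots M_j(x^{(j)}).$$

Let $G$ be the $n\times d$ matrix with rows $w_d(x_i)$, and put $g=Gz$ with $z$ standard normal. The output is $R^{-1/2}\sum_{s\le R}g_s$, where the $g_s$ are independent copies of $g$ and $R\ge n^{1+\zeta}$ is even. It costs $O(d^3nR)$.

*Moments.* Let $\psi_j(x_i)$ be vectors with Gram matrix $K_{>j}$, chosen as tensor products over the coordinates. For $v\in\mathbb R^n$, put $V_j=\sum_iv_i\,w_j(x_i)\otimes\psi_j(x_i)$. Then $|V_0|^2=v^\top Kv$ and $V_d=v^\top G$.

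Each of the $d$ components of $V_j$ is $d^{-1/2}$ times the contraction of $V_{j-1}$ with an independent standard normal vector. By a singular value decomposition, given $V_{j-1}$, the ratio $|V_j|^2/|V_{j-1}|^2$ is a convex combination of $\chi^2_d/d$ variables. Its mean is one. By Jensen's inequality, its $k$-th moment is at most $\prod_{i<k}(1+2i/d)\le e^{k^2/d}$. Hence

$$\mathbb E\,GG^\top=K,\qquad\mathbb E|v^\top G|^{2k}\le e^{k^2}(v^\top Kv)^k.$$

Multiplication by $K^{-1/2}$ preserves total variation distance, so for the analysis we take $K=I$. Then $\mathbb E(v^\top g)^{2k}=O_k(|v|^{2k})$. By Minkowski's inequality, both $\mathbb E|g|^{2k}$ and $\mathbb E\|G\|_F^{2k}$ are $O_k(n^k)$.

*Replacement.* Given the $G_s$, the first half of the output sum is normal with covariance $R^{-1}\sum_{s\le R/2}G_sG_s^\top$. Apply (10) to $(I-G_sG_s^\top)/R$. The variance parameter is $O(n/R)$, because $v^\top(GG^\top)^2v\le\|G\|_F^2|v^\top G|^2$. The covariance is therefore at least $I/4$, except with probability $\eta_0=ne^{-cR/n}$.

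So the first half is within $\eta_0$ of a sum of $Z/2$ and an independent vector, with $Z\sim\mathcal N(0,I)$. Replace the $g_s$ in the second half one at a time by standard normal vectors $g'_s$. That half then contains an independent summand $Z/2$, and we replace the terms of the first half. The total error is at most $2\eta_0+R\eta$, where

$$\eta=d_{TV}(Z+a,Z+a'),\qquad a=2g/\sqrt R,\quad a'=2g'/\sqrt R.$$

*One replacement.* Set $a$ and $a'$ to zero when their norms exceed one. This changes their laws in total variation, and their second moments in Frobenius norm, by $O_k((n/R)^k)$.

Let $\phi$ be the density of $Z$, and let $u,u'$ be those of $Z+a,Z+a'$ after truncation. We have $\int\phi(x-a)\phi(x-\bar a)/\phi(x)\,dx=e^{a^\top\bar a}$. By the Cauchy–Schwarz inequality,

$$\|u-u'\|_{L^1}^2\le\int\frac{(u-u')^2}{\phi}=\sum_{l\ge1}\frac{|\mathbb Ea^{\otimes l}-\mathbb Ea'^{\otimes l}|^2}{l!}.$$

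Odd terms vanish by symmetry, and the second moments agreed before truncation. For even $l\ge4$ and an independent copy $\bar a$ of $a$,
$$|\mathbb Ea^{\otimes l}|^2=\mathbb E(a^\top\bar a)^l\le\mathbb E(a^\top\bar a)^4=O(n^2/R^4).$$
The same holds for $a'$. Thus $\eta=O_k\big(n/R^2+(n/R)^k\big)$.

Since $R/n\ge R^{\zeta/(1+\zeta)}$, an integer $k\ge2+1/\zeta$ makes the total error $O_\zeta(n/R)$. Take $R$ to be a large multiple of $n^{1+\zeta}/\varepsilon$. ∎

### A.5 Relation to the light bulb problem

In the light bulb problem, one can read $n$ streams of uniform random signs. They are independent, except for one pair whose corresponding signs have correlation $\kappa>0$. The task is to find that pair.

**Proposition A.10.** *Let $c\ge1$ and $c'\ge1$. Suppose that, for every fixed $\varepsilon$ and $\lambda=1$, a PSD matrix satisfying (1) for the Gaussian kernel can be built with probability $0.9$, and applied to a vector, in $O(d^{c'}n^c)$ operations. Then, for all fixed $\kappa,\zeta>0$, the light bulb problem can be solved with probability $0.9-o(1)$ in $O(n^{c+\zeta})$ operations.*

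*Proof.* Let $a=\zeta/(2c')$ and $k=\lceil6/a\rceil$. Read $k$ blocks of $\lceil n^a\rceil$ signs from stream $i$, and normalize them to unit vectors $u_{i1},\dots,u_{ik}$. Form the $2^kn$ points $(s_1u_{i1},\dots,s_ku_{ik})$ with $s\in\{\pm1\}^k$, and use the kernel $e^{-|x-x'|^2/2}$.

Let column $i$ of $V$ have entry $s_1\cdots s_k\,(e/(4\sinh1))^{k/2}$ at each point of stream $i$, and zero elsewhere. Summing over signs gives

$$(V^\top KV)_{ii'}=\prod_{t=1}^k\frac{\sinh\langle u_{it},u_{i't}\rangle}{\sinh1}.$$

By Hoeffding's inequality, with probability $1-o(1)$, all these inner products have modulus at most $n^{-a/3}$ for independent pairs. For the planted pair $(i,i')$, they are at least $\kappa/2$. Hence, in spectral norm,

$$V^\top KV=I+b\,(e_ie_{i'}^\top+e_{i'}e_i^\top)+O(1/n),\qquad b\ge(\kappa/3)^k.$$

By (1), $V^\top\tilde KV$ differs from this matrix by $O_k(\varepsilon)$. For a small constant $\varepsilon$, it has a constant spectral gap, and its top eigenvector is within $0.1$ of $(e_i+e_{i'})/\sqrt2$. Power iteration from a random start finds the pair in $O(\log n)$ steps. ∎
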